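# Online Federated Learning with Multiple Kernels at the Price of Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In online federated multi-kernel learning (MKL), $K$ clients share a dictionary of $N$ kernels, but the uplink carries updates for only a few of them. This paper asks whether collaboration is still useful when the dictionary is so large that most kernels can never be mentioned to the server. For least-squares regression on stochastic streams it is, because a client can detect a useful kernel long before it can fit that kernel. We give a one-pass algorithm in which each client uploads one bit per round. Suppose that $K_k$ clients, whose identities are unknown, have the distribution of client $k$. Then client $k$ has regret $\tilde O(\sqrt{T/K_k}+T^{1/3})$ over $T$ rounds against its own best function in the unit ball of any kernel. The dependence on $N$ is logarithmic, and the bound is optimal for large dictionaries. When all clients have the same distribution and upload $B$ bits per round, the minimax total regret is
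$$\tilde\Theta\Big(K+\sqrt{KT}+K\min\{N/(KB),\,T\}^{1/3}\Big)$$
for all values of the parameters. Under polynomial eigenvalue decay, $T^{1/3}$ is replaced by $T$ times the minimax rate of nonparametric signal detection.

## 1 Introduction

Federated MKL lets a group of clients learn a nonlinear function from their data streams without fixing a kernel in advance [11, 12, 16]. Uploading an update for every kernel is expensive. The POF-MKL algorithm of Ghari and Shen [11] therefore lets each client use its own data to choose $M$ kernels per round, and upload only those. Its analysis, however, gives this choice no value. The regret bound $O(K\sqrt{NT/M})$ is obtained by choosing kernels uniformly at random. This raises the question of how much clients can gain by choosing what to upload. There are three obstacles.

**Dictionary Size:** Over the whole horizon the server receives $KBT$ bits. If $N$ is larger than this, it cannot receive even one bit about each kernel.

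**Local Information:** Collaboration is useful when a client has too little data to fit the model alone. The held-out loss of a local fit is then dominated by its variance, which makes it a poor guide to the right kernel.

**Heterogeneous Data:** A client does not know which of the other clients face the same problem as it does.

The approach of this paper is to score a kernel by the *correlation* of a local fit with held-out residuals. With $n$ samples and effective dimension $d_\lambda$, a fit has variance of order $d_\lambda/n$. The correlation detects gains as small as $\sqrt{d_\lambda}/n$. It estimates a gain only up to a constant factor, which suffices if the selection is repeated on residuals. The resulting **t**esting-based **o**nline **f**ederated **MKL** algorithm is called TOF-MKL. The contributions are as follows.

**c1.** With one uplink bit per round, client $k$ has regret $\tilde O(\sqrt{T/K_k}+T^{1/3})$ (Theorem 1). The result needs no incoherence between kernels, no separation between groups of clients, no knowledge of the input distribution, and no well-specified model.

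**c2.** For identically distributed clients, the minimax regret is determined up to logarithmic factors for all $K,N,T,B$ (Theorems 2 and 3).

**c3.** For large dictionaries, the regret per client returns to order $\sqrt T$ if the uploaded kernels are chosen independently of the data. The same happens if clients share only their regression function (Theorem 3 and Appendix C).

## 2 Problem Statement and Preliminaries

At round $t\in[T]$, client $k\in[K]$ receives $x_{k,t}$, predicts $\hat y_{k,t}$, and observes $y_{k,t}$. It then uploads $B\ge1$ bits. As in [11], the downlink is unrestricted, so every uploaded bit is available to all clients. Clients may keep state and use shared randomness. Any such procedure is called a *protocol*.

Kernel $\kappa_i$ is represented by a feature map $z_i$ into a separable Hilbert space. This may be the exact feature map, or the $2D$-dimensional random feature (RF) vector [18] used in [11]. No regret bound below depends on $D$. The comparator class is
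$$\mathcal F=\{x\mapsto\langle\theta,z_i(x)\rangle:\ i\in[N],\ \|\theta\|\le1\}.$$
Client $k$ draws its samples from an unknown distribution $P_k$, with risk $R_k(f)=\mathbb E_{P_k}(f(x)-y)^2$. The client and server regrets are
$$\mathcal R_{k,T}=\sum_{t}\mathbb E(\hat y_{k,t}-y_{k,t})^2-T\inf_{f\in\mathcal F}R_k(f),$$
$$\mathcal R_{\mathrm{srv},T}=\sum_{k,t}\mathbb E(\hat y_{k,t}-y_{k,t})^2-T\inf_{f\in\mathcal F}\sum_kR_k(f).$$
The client benchmark is that client's own best function. In [11] it is the best of the $N$ models trained by the server.

Define
$$K_k=|\{l:P_l=P_k\}|,\qquad \nu=\frac N{KB}.$$
Thus $\nu$ is the number of rounds needed to upload one bit per kernel. Projection onto $[-a,a]$ is written $\mathrm{clip}_a$, and $\mathrm{clip}=\mathrm{clip}_1$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(2NKT)$.

## 3 Testing-Based Online Federated Multi-Kernel Learning

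### 3.1 Algorithm

Time is divided into stages. During a stage, a client predicts with a fixed, publicly known function $f$ taking values in $[-1,1]$. Initially $f=0$. A stage has integer parameters $n\ge512$ and $s,q\ge1$. They are a block length, a number of fits to be averaged, and a number of clients scoring each kernel. The regularization level is
$$\lambda=\frac{512}n+(ns)^{-\frac1{1+\gamma}}+(n^2q)^{-\frac1{2+\gamma}}\le2. \tag{1}$$
Here $\gamma\in(0,1]$ is the exponent in (as3) below, and $\gamma=1$ is always allowed. Four operations are used.

**Fit.** For kernel $i$, put $\phi(x)=(f(x),z_i(x))$ and $r=y-f(x)$. The first coordinate of $\phi$ lets the fit undo the current predictor. On $n$ new samples, starting from $\theta_0=0$, compute
$$\theta_j=\theta_{j-1}+\tfrac14\big[(r_j-\langle\theta_{j-1},\phi(x_j)\rangle)\phi(x_j)-\lambda\theta_{j-1}\big],\qquad v=\frac1n\sum_{j=1}^n\theta_j. \tag{2}$$

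**Score.** After a fit, use $n$ further samples to compute
$$S=\frac1n\sum_{j=n+1}^{2n}r_j\langle v,\phi(x_j)\rangle. \tag{3}$$

**Sketch.** Let $\xi_1,\dots,\xi_n$ be shared standard Gaussian vectors, drawn anew for each sketch. In infinite dimension they are isonormal processes. The client uploads the signs of $\langle\xi_j,v\rangle$, and an unbiased random rounding $\rho$ of $\|v\|$ to an adjacent multiple of $1/n$. This takes $n+O(\ln n)$ bits and makes public the function
$$h(x)=\frac{\rho}{n}\sqrt{\frac\pi2}\sum_{j=1}^n\mathrm{sign}\langle\xi_j,v\rangle\,\langle\xi_j,\phi(x)\rangle. \tag{4}$$

**Mix.** Given public functions $u_1,\dots,u_K$, put $g_l=\mathrm{clip}_{2s+1}(u_l)$ and $w_{l,1}=1/K$. On each of $n$ new samples, compute
$$p_j=\sum_lw_{l,j}g_l(x_j),\qquad \mu_j=\sum_lw_{l,j}g_l(x_j)^2,\qquad \tilde y_j=\mathrm{clip}(p_j),$$
$$a_{l,j}=2(\tilde y_j-y_j)(p_j-g_l(x_j))+\frac2n\big(\mu_j-g_l(x_j)^2\big),\qquad w_{l,j+1}=w_{l,j}\Big(1+\frac{a_{l,j}}{256s}\Big). \tag{5}$$
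Then pick $j\in[n]$ uniformly, draw $l_1,\dots,l_n$ independently from $w_{\cdot,j}$, and upload these indices. The output is the public function $f^+=\mathrm{clip}\big((g_{l_1}+\dots+g_{l_n})/n\big)$.

Let $\ell$ be the least odd integer with $\ell\ge8\ln(2N)$. Long messages are spread over as many rounds as they need.

> **Algorithm 1: Personalized stage.** Given a guess $K_0$, set $s=\min\{K_0,\lceil n^{\gamma/(2+\gamma)}\rceil\}$ and $q=1$. Client $k$, with current predictor $f_k$, does the following.
> 1. Score every kernel on each of $\ell$ disjoint blocks of $2n$ samples. Let $i_k$ be a kernel with the largest median score.
> 2. Fit kernel $i_k$ on new samples. Upload $i_k$ and the sketch $h_k$, which makes $u_k=f_k+h_k/10$ public.
> 3. Mix $u_1,\dots,u_K$ on new samples, and replace $f_k$ by the output.

> **Algorithm 2: Pooled stage.** All clients use the same predictor $f$. Set $s=K$ and $q=\max\{1,\min\{K,\lfloor n/\nu\rfloor\}\}$.
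> 1. If $n<\nu$, client 1 selects a kernel as in Algorithm 1 and uploads its index.
> 2. If $n\ge\nu$, assign each kernel to $q$ distinct clients, cyclically. Each client uploads $\ell$ block scores for each of its kernels, rounded to multiples of $1/n$. The server averages the $q$ scores within each block and selects a kernel with the largest median average.
> 3. Every client fits the selected kernel on new samples and uploads its sketch $h_k$. Replace $f$ by $\mathrm{clip}\big(f+\frac1{10K}\sum_kh_k\big)$.

Both versions of TOF-MKL run an *epoch* of 300 stages for each $n=2^9,2^{10},\dots$ in turn. The personalized version keeps one copy of Algorithm 1 for each power of two $K_0\le K$, and the copies take turns executing a stage. Each client combines the predictions of its copies by exponential weights with rate $1/8$.

**Complexity.** No samples are stored. With $D$ random features and inputs in $\mathbb R^d$, fitting and scoring cost $O(dND)$ operations per round, as in POF-MKL. Evaluating the public predictors adds $\tilde O(D)$ operations per round in the pooled version, and $\tilde O(K(D+K))$ in the personalized version.

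### 3.2 Regret Analysis

The analysis uses the following assumptions.

**(as1)** All samples are independent, those of client $k$ have law $P_k$, and $|y|\le1$.

**(as2)** $\|z_i(x)\|\le1$ for all $i$ and $x$.

**(as3)** For some $Q\ge3$, the operators $\Sigma_{ik}=\mathbb E_{P_k}[z_i\otimes z_i]$ satisfy $\mathrm{Tr}\big(\Sigma_{ik}(\Sigma_{ik}+\lambda)^{-1}\big)\le Q\lambda^{-\gamma}$ for all $\lambda>0$.

For $\gamma=1$, (as3) follows from (as2). Below, $C_Q$ denotes a constant depending only on $Q$. The first theorem bounds the regret of each client and is proved in Appendix A.

**Theorem 1.** *Under (as1)–(as3), personalized TOF-MKL with $B=1$ satisfies, for every client $k$,*
$$\mathcal R_{k,T}\le C_Q\ln^4(2NKT)\Big[\frac{(K_kT)^{\frac\gamma{1+\gamma}}}{K_k}+T^{\frac\gamma{2+\gamma}}\Big].$$

The first term is what the client would pay if it knew its best kernel and had all the raw data of its group. The second pays for the dictionary, the uplink, and the unknown membership of the group. Per round it equals $T^{-2/(2+\gamma)}$. For Sobolev smoothness $\beta$, where $\gamma=1/(2\beta)$, this is Ingster's squared separation rate $T^{-4\beta/(4\beta+1)}$ for signal detection [13].

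If all clients have the same distribution, they can also share the work of scoring. The next theorem is proved in Appendix B.

**Theorem 2.** *Under (as1)–(as3), if $P_1=\dots=P_K$, pooled TOF-MKL satisfies*
$$\mathcal R_{\mathrm{srv},T}\le C_Q\ln^3(2NKT)\Big[K+(KT)^{\frac\gamma{1+\gamma}}+K\min\{\nu,T\}^{\frac\gamma{2+\gamma}}\Big].$$

The lower bounds allow interaction, unlimited memory and computation, and arbitrary personalized predictions. They are proved in Appendix C.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $K,N,T,B,\gamma$, each statement below holds for some dictionary of $N$ shift-invariant kernels with $\kappa_i(0)=1$. The distributions satisfy $\|x\|\le1$ and (as1)–(as3) with $Q=3$.*

*(a) For every protocol there are distributions $P_1=\dots=P_K$ such that*
$$\mathcal R_{\mathrm{srv},T}\ge c\Big[K+(KT)^{\frac\gamma{1+\gamma}}+\frac{K\min\{\nu,T\}^{\frac\gamma{2+\gamma}}}{\ln^2(2K)}\Big].$$

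*(b) For every protocol there are distributions $P_1,\dots,P_K$ with a common regression function in $\mathcal F$ such that*
$$\mathcal R_{\mathrm{srv},T}\ge cK\min\{\nu,T\}^{\frac\gamma{1+\gamma}}.$$

Part (a) matches Theorem 2 up to logarithmic factors. It also matches Theorem 1 when $N\ge K_kBT$. To see this, apply it to a group of $K_k$ clients and give the others a fixed, known distribution, so that their messages can be simulated.

For $\gamma=1$ and such dictionaries, the optimal client regret is therefore
$$\tilde\Theta\Big(\sqrt{T/\min\{K_k,T^{1/3}\}}\Big).$$
A client can make full use of about $T^{1/3}$ peers, and in the worst case further peers do not help. Part (b) shows that a common regression function is not enough. Once $N\ge KBT$, covariate shift alone can force the rate of a client working by itself.

**Comparison with online federated MKL [11, 12, 16].** Apart from the RF approximation error, the known server regret bounds are $\tilde O(K\sqrt{NT/M})$ for POF-MKL, $\tilde O(K\sqrt T)$ for eM-KOFL [12], and $\tilde O(K\sqrt T+\sqrt{KNT})$ for FOMD-OMS [16]. Each of these uploads at least $D$ real numbers per client per round. Theorem 2 gives $\tilde O(\sqrt{KT}+KT^{1/3})$ with one bit. The earlier bounds cover arbitrary sequences and convex losses, and the present ones do not. Some restriction is necessary: for arbitrary sequences, Li et al. [16] show that collaboration does not improve the worst-case regret of computationally unconstrained clients.

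**Comparison with learning under sublinear communication.** Shamir [19], Braverman et al. [5] and Acharya et al. [1] prove that finding one weak coordinate among $N$ requires communication nearly linear in $N$. Amiraz et al. [2] show that voting needs less when the signal is stronger. In these problems each candidate is one-dimensional, so detecting it and estimating it have the same cost up to logarithmic factors. The polynomial gain in Theorems 1 and 2 arises because each candidate is a function space. The algorithms of [1] with communication logarithmic in $N$ assume a bounded $\ell_p$ norm, $p<\infty$, for the whole feature vector. A large dictionary of normalized kernels has no such bound. Theorem 3 uses the cut-and-paste method of [5, 14], applied to a mixture of alternatives.

**Comparison with multi-task averaging.** That testing is easier than estimation is classical [13]. The gap underlies group selection thresholds [6] and the estimation of learnability [15]. The work closest to Theorem 1 is that of Blanchard, Fermanian and Marienwald [4], who use this gap and penalized convex aggregation to average the mean vectors of related tasks. Fermanian et al. [10] apply that approach to personalized federated learning. Both work in one fixed feature space, and neither determines the cost of a dictionary under a bit budget.

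The components of TOF-MKL also have precedents. They are residual fitting [21], averaged stochastic gradient descent [3], one-bit Gaussian measurements [17], and Maurey sparsification as used in [1]. Rule (5) is the Prod update [8], arranged to give an inequality of $Q$-aggregation type [9, 20] for unbounded experts.

## 4 Conclusions

Letting clients choose which kernel to upload improves the exponent of the regret. With an arbitrarily large dictionary and one bit per round, a client pays the centralized rate of its group plus the local rate of testing, up to logarithmic factors. Both terms are necessary.

The results concern squared loss and stochastic streams. The constants have not been optimized, and no experiments are reported. For heterogeneous clients and small dictionaries, the optimal dependence on $N$ remains open.

## A Proof of Theorem 1

Fix a client distribution $P$ with risk $R$, and put $\Delta(f)=R(f)-\inf_{\mathcal F}R$. Norms of functions are taken in $L^2(P)$. For a fixed predictor $f$ and kernel $i$, define
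$$\Sigma=\mathbb E[\phi\otimes\phi],\qquad H=\Sigma+\lambda I,\qquad b=\mathbb E[r\phi],\qquad G=G_i=\langle b,H^{-1}b\rangle,$$
and write $\|\theta\|_H^2=\langle\theta,H\theta\rangle$. Note that $|r|\le2$ and $\|\phi\|^2\le2$.

The second-moment operator of $z_i$ is a compression of $\Sigma$ to a subspace of codimension one. Eigenvalue interlacing gives $\mathrm{Tr}(\Sigma H^{-1})\le d_\lambda:=1+Q\lambda^{-\gamma}$. By (1),
$$\frac{d_\lambda}{ns}\le(1+Q)\lambda,\qquad\frac{d_\lambda}{n^2q}\le(1+Q)\lambda^2. \tag{6}$$

The proof uses three lemmas, on fitting, selection and mixing.

**Lemma 4.** *The outputs of (2)–(4) satisfy $\|v\|\le n$, $|S|\le n$, and*

*(i) $G/2\le\langle b,\mathbb Ev\rangle\le G$ and $\|\mathbb Ev\|_H^2\le G$;*

*(ii) $\mathbb ES=\langle b,\mathbb Ev\rangle$ and $\mathrm{Var}\,S\le G^2/64+24G/n+64d_\lambda/n^2$;*

*(iii) $\mathbb Eh=\langle\mathbb Ev,\phi\rangle$ and $\mathbb E\|h\|^2\le2G+17d_\lambda/n$.*

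*Proof.* From (2), $\|\theta_j\|\le(1-\lambda/4)\|\theta_{j-1}\|+\sqrt2/2$. Hence $\|v\|\le2\sqrt2/\lambda\le n$ and $|S|\le8/\lambda\le n$.

Put $A=I-H/4$, so that $0\preceq A\preceq(1-\lambda/4)I$. Then $\theta_j=A\theta_{j-1}+(b+\zeta_j)/4$, where $\zeta_j$ is $(r_j-\langle\theta_{j-1},\phi(x_j)\rangle)\phi(x_j)$ minus its conditional mean given the past. Unrolling gives
$$v=\frac1n\sum_{j=1}^nM_j(b+\zeta_j),\qquad M_j=H^{-1}(I-A^{n-j+1}).$$
The $M_j$ commute with $H$ and satisfy $0\preceq M_j\preceq H^{-1}$. Their average is at least $(1-\frac4{\lambda n})H^{-1}$. This proves (i). Similarly, $\mathbb E\theta_j=H^{-1}(I-A^j)b$ gives $\|\mathbb E\theta_j\|_H^2\le G$.

Let $\Gamma_j=\mathbb E[\zeta_j\otimes\zeta_j]$. Define positive operators recursively by $W_0=0$ and
$$Y_j=\mathbb E_x\big[\big(2\langle\mathbb E\theta_{j-1},\phi\rangle^2+\langle\phi,W_{j-1}\phi\rangle\big)\,\phi\otimes\phi\big],\qquad W_j=\frac1{16}\sum_{u\le j}A^{j-u}Y_uA^{j-u}.$$
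We claim that
$$\Gamma_j\preceq16\Sigma+Y_j,\qquad\sum_{j=1}^n\mathrm{Tr}\,Y_j\le8nG. \tag{7}$$
Both parts use $\sum_{u\ge0}A^u\Sigma A^u\preceq\sum_{u\ge0}A^uH=4I$.

Suppose the first part holds for all indices below $j$. The $\zeta_u$ are martingale differences, so
$$\mathrm{Cov}\,\theta_{j-1}=\frac1{16}\sum_{u<j}A^{j-1-u}\Gamma_uA^{j-1-u}\preceq4I+W_{j-1}.$$
For a fixed sample $(x,y)$ it follows that
$$\mathbb E(r-\langle\theta_{j-1},\phi\rangle)^2\le8+2\langle\mathbb E\theta_{j-1},\phi\rangle^2+8+\langle\phi,W_{j-1}\phi\rangle.$$
Bounding $\Gamma_j$ by the uncentered second moment completes the induction.

For the second part, $\mathrm{Tr}\,Y_j\le4G+2\,\mathrm{Tr}(\Sigma W_{j-1})$ and $\sum_{j\le n}\mathrm{Tr}(\Sigma W_{j-1})\le\frac14\sum_{j\le n}\mathrm{Tr}\,Y_j$. Summing over $j$ and rearranging proves (7).

Using (7), $\lambda n\ge512$, $\|M_jb\|_H^2\le G$ and $\|M_jb\|^2\le G/\lambda$, we obtain
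$$\mathbb E\|v\|_H^2\le G+\frac1{n^2}\sum_j\mathrm{Tr}(H^{-1}\Gamma_j)\le G+\frac{16d_\lambda}n+\frac{8G}{\lambda n}\le2G+\frac{16d_\lambda}n, \tag{8}$$
$$\mathrm{Var}\langle b,v\rangle=\frac1{n^2}\sum_j\langle M_jb,\Gamma_jM_jb\rangle\le\frac{16G}n+\frac{G^2}{64}.$$
Given $v$, the score has mean $\langle b,v\rangle$ and variance at most $4\|v\|_H^2/n$. The law of total variance gives (ii).

If $v=0$, then $h=0$. Otherwise, for fixed $v$,
$$\mathbb E\big[\mathrm{sign}\langle\xi,v\rangle\langle\xi,\phi\rangle\big]=\sqrt{2/\pi}\,\langle v,\phi\rangle/\|v\|.$$
Thus $\mathbb E[h(x)\mid v]=\langle v,\phi\rangle$, and
$$\mathbb E[h(x)^2\mid v]\le\Big(\|v\|^2+\frac1{4n^2}\Big)\Big(\frac{\langle v,\phi\rangle^2}{\|v\|^2}+\frac\pi n\Big)\le\langle v,\phi\rangle^2+\lambda\|v\|^2+\frac1{n^2}.$$
Integrating and applying (8) proves (iii). ∎

**Lemma 5.** *Let a kernel $\hat\imath$ be selected as in either algorithm, from samples of $P$. Let $u=f+h/10$, where $h$ is the sketch of a new fit of that kernel. Put $u^\circ=\mathbb E[u\mid\hat\imath]$. Then*
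$$\mathbb E\Big[\Delta(u^\circ)+\frac2s\|u-u^\circ\|^2\Big]\le\frac{199}{200}\Delta(f)+C_Q\lambda.$$

*Proof.* Completing the square gives
$$G_i=\max_\vartheta\big\{R(f)-R(f+\langle\vartheta,\phi\rangle)-\lambda\|\vartheta\|^2\big\}.$$
Taking $\vartheta=(-1,\theta)$ with $\|\theta\|\le1$ shows that $\max_iG_i\ge\Delta(f)-2\lambda$.

By Lemma 4, an average of $q$ independent scores of kernel $i$ has mean in $[G_i/2,G_i]$. Its standard deviation is at most $G_i/8+96/n+8\sqrt{d_\lambda/q}/n$. Put $\eta=193/n+16\sqrt{d_\lambda/q}/n$, which is at most $C_Q\lambda$ by (6). By Chebyshev's inequality, the average, including any rounding, lies in
$$[\,G_i/4-\eta,\ 5G_i/4+\eta\,]$$
with probability at least $3/4$. By Hoeffding's inequality, the median over $\ell$ blocks leaves this interval with probability at most $e^{-\ell/8}\le1/(2N)$.

With probability at least $1/2$, all $N$ medians therefore lie in their intervals. In that case $G_{\hat\imath}\ge(\max_iG_i-8\eta)/5$. Since $G_{\hat\imath}\ge0$ always,
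$$\mathbb EG_{\hat\imath}\ge\frac{\Delta(f)-2\lambda-8\eta}{10}. \tag{9}$$

Now condition on $\hat\imath$ and write $G=G_{\hat\imath}$. Lemma 4 gives
$$R(u^\circ)\le R(f)-\frac G{10}+\frac G{100},\qquad\mathbb E\|u-u^\circ\|^2\le\frac{2G+17d_\lambda/n}{100}.$$
The conditional mean of the quantity in the lemma is thus at most $\Delta(f)-G/20+d_\lambda/(ns)$. Apply (6) and (9). ∎

**Lemma 6.** *Let $n\ge24s$, fix $u_1,\dots,u_K$, and run Mix on samples of $P$. For every nonempty $\mathcal S\subseteq[K]$, with $\bar u=|\mathcal S|^{-1}\sum_{l\in\mathcal S}u_l$,*
$$\mathbb ER(f^+)\le\Big(1-\frac1s\Big)R(\bar u)+\frac1{s|\mathcal S|}\sum_{l\in\mathcal S}R(u_l)+\frac{256s\ln K+6}n.$$

*Proof.* Since $|g_l|\le3s$, we have $|a_{l,j}|\le24s+18s^2/n\le25s$. Also $\sum_lw_{l,j}a_{l,j}=0$, so the weights remain a probability vector. From $w_{l,n+1}\le1$ and $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$\sum_{j=1}^n\Big(a_{l,j}-\frac{a_{l,j}^2}{256s}\Big)\le256s\ln K. \tag{10}$$

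Drop the indices. Put $\nabla=2(\tilde y-y)$ and $o=\nabla(p-\tilde y)$. Then $|\nabla|\le4$, and $0\le o\le8s$ because $|y|\le1$ and $|p-\tilde y|\le2s$. We have $a=o+\nabla(\tilde y-g)+2(\mu-g^2)/n$, so
$$\frac{a^2}{256s}\le\frac{3o^2+48(\tilde y-g)^2+108s^2(\mu+g^2)/n^2}{256s}\le o+\frac{(\tilde y-g)^2}{4s}+\frac{\mu+g^2}n.$$
The definition of $g$ gives
$$|\tilde y-g|\le|\tilde y-u|,\qquad g^2\le2+2(\tilde y-u)^2,\qquad|u-g|\le(|\tilde y-u|-2s)_+\le\frac{(\tilde y-u)^2}{8s}.$$
Together with $6/n\le1/(4s)$, these inequalities yield
$$a-\frac{a^2}{256s}\ge\nabla(\tilde y-u)-\frac{(\tilde y-u)^2}s+\frac{\mu-6}n.$$

Average this over $l\in\mathcal S$. Let $V=|\mathcal S|^{-1}\sum_{l\in\mathcal S}(u_l-y)^2-(\bar u-y)^2$, which is the variance of the values $u_l$. The average of $(\tilde y-u_l)^2$ is $(\tilde y-\bar u)^2+V$, and
$$\nabla(\tilde y-\bar u)=(\tilde y-y)^2-(\bar u-y)^2+(\tilde y-\bar u)^2.$$
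Hence (10) implies
$$\sum_j\Big[(\tilde y_j-y_j)^2+\frac{\mu_j}n\Big]\le\sum_j\Big[(\bar u(x_j)-y_j)^2+\frac{V_j}s\Big]+256s\ln K+6. \tag{11}$$

For fixed weights and a fixed $(x,y)$, the average of the $n$ sampled functions equals $p+\chi$, where $\mathbb E\chi=0$ and $\mathbb E\chi^2\le\mu/n$. We claim that
$$\mathbb E(\mathrm{clip}(p+\chi)-y)^2\le(\mathrm{clip}(p)-y)^2+\mu/n.$$
If $|p|\le1$, this follows by removing the clipping on the left. If $p>1$, then $\mathrm{clip}(p+\chi)=1-\delta$ with $0\le\delta\le|\chi|$, and $(1-y-\delta)^2\le(1-y)^2+\delta^2$. The case $p<-1$ is symmetric.

The weights $w_{\cdot,j}$ are independent of $(x_j,y_j)$. So $n\,\mathbb ER(f^+)$ is at most the expectation of the left side of (11), which proves the lemma. ∎

To prove Theorem 1, let $\mathcal S=\{l:P_l=P_k\}$ and consider the copy with $K_k/2<K_0\le K_k$. Its parameters satisfy $s\le|\mathcal S|$, $24s\le48n^{1/3}\le n$, and $s/n\le2\lambda$.

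Condition on the past and on the selected kernels. The functions $u_l$, $l\in\mathcal S$, are then independent, with means $u_l^\circ$. Put $\sigma_l^2=\mathbb E\|u_l-u_l^\circ\|^2$. By independence and convexity of $R$,
$$\mathbb ER(u_l)=R(u_l^\circ)+\sigma_l^2,\qquad\mathbb ER(\bar u)\le\frac1{|\mathcal S|}\sum_{l\in\mathcal S}\Big[R(u_l^\circ)+\frac{\sigma_l^2}s\Big].$$
This holds even though the clients in $\mathcal S$ may have different predictors and select different kernels. Mix uses new samples, so Lemmas 5 and 6 give
$$\max_{l\in\mathcal S}\mathbb E\Delta(f_l^+)\le\frac{199}{200}\max_{l\in\mathcal S}\mathbb E\Delta(f_l)+\frac\omega n. \tag{12}$$
Here $\omega\ge512$ is any upper bound on $C_Q\,n\lambda\ln(2K)$ over the epochs that start. These epochs have $n\le\max\{T,512\}$, so by (1) we may take
$$\omega=C_Q\ln(2K)\Big[T^{\frac\gamma{1+\gamma}}K_k^{-\frac1{1+\gamma}}+T^{\frac\gamma{2+\gamma}}\Big].$$

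Suppose the maximum in (12) is at most $800\omega/n$ at the start of an epoch. This holds initially, since $\Delta(0)\le1$. By (12), it stays below $1000\omega/n$ throughout the epoch. Since $(199/200)^{300}\le1/4$, it ends below $400\omega/n=800\omega/(2n)$. The assumption therefore holds for every epoch.

With one bit per round, a stage lasts $O(n\ln(2NK))$ rounds. There are $O(\ln 2K)$ copies and $O(\ln2T)$ epochs. The predictions of the chosen copy thus have regret $O(\omega\ln^3(2NKT))$.

Finally, for squared loss with predictions and labels in $[-1,1]$, exponential weights with rate $1/8$ over $m$ experts has regret at most $8\ln m$ on every sequence [7, Section 3.3]. Applying this to the copies proves Theorem 1. ∎

## B Proof of Theorem 2

If $n\ge\nu$, the cyclic assignment gives each client at most $\lceil Nq/K\rceil\le nB$ kernels. Since $|S|\le n$, each rounded score takes $O(\ln n)$ bits. If $n<\nu$, the selection takes only $\lceil\log_2N\rceil$ bits. In both cases a stage lasts $O(n\ell\ln n)$ rounds.

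Given the selected kernel, the functions $u_k=f+h_k/10$ are independent and identically distributed. Clipping does not increase the risk, so
$$\mathbb ER(f^+)\le\mathbb E\Big[R(u^\circ)+\frac1K\|u_1-u^\circ\|^2\Big].$$
Lemma 5 with $s=K$ now gives (12), with $\omega=C_Q\max_nn\lambda$.

It remains to bound the last term of (1). If $q=K$, that term is a weighted geometric mean:
$$(n^2K)^{-\frac1{2+\gamma}}=\big(n^{-1}\big)^{\frac1{2+\gamma}}\Big((nK)^{-\frac1{1+\gamma}}\Big)^{\frac{1+\gamma}{2+\gamma}}.$$
It is therefore at most the sum of the other two terms. If $q<K$, then $q\ge\max\{1,n/(2\nu)\}$, and
$$n(n^2q)^{-\frac1{2+\gamma}}\le(n/q)^{\frac\gamma{2+\gamma}}\le\min\{n,2\nu\}^{\frac\gamma{2+\gamma}}.$$
Hence
$$\omega\le C_Q\Big[1+\frac{(KT)^{\frac\gamma{1+\gamma}}}K+\min\{\nu,T\}^{\frac\gamma{2+\gamma}}\Big].$$
The induction over epochs in Appendix A bounds the regret of each client by $O(\omega\ell\ln^2(2T))$. Summing over clients proves Theorem 2. ∎

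## C Proof of Theorem 3

**The dictionary.** For $\varepsilon\in(0,1]$, put $\alpha=\sqrt\varepsilon/2$ and $m=\lfloor\varepsilon^{-\gamma}\rfloor$. Then $m\ge\varepsilon^{-\gamma}/2$ and $m\varepsilon\le1$. Inputs lie in $\mathcal C^N$, where $\mathcal C=\{\pm1,\dots,\pm m\}$. Define
$$\kappa_i(x-x')=1-m\varepsilon+m\varepsilon\exp\big(-2(x_i-x_i')^2\big).$$
Rescaling inputs and bandwidths by $1/(m\sqrt N)$ places the inputs in the unit ball.

For $\sigma\in\{\pm1\}^m$, let $g_\sigma(c)=\alpha\,\mathrm{sign}(c)\,\sigma_{|c|}$. Since $2\sum_{j\ge1}e^{-2j^2}<1/2$, the Gram matrix on $\mathcal C$ is at least $(m\varepsilon/2)I$. So $x\mapsto g_\sigma(x_i)$ has an interpolant of squared norm at most $2m\alpha^2/(m\varepsilon/2)=1$, which lies in $\mathcal F$.

The second-moment operator of the nonconstant part of the feature map has rank at most $2m$ and trace $m\varepsilon$. The trace in (as3) is therefore at most
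$$1+\min\{2m,m\varepsilon/\lambda\}\le1+(2m)^{1-\gamma}(m\varepsilon/\lambda)^\gamma\le1+2\lambda^{-\gamma}.$$
It is also at most $1/\lambda$. Hence (as3) holds with $Q=3$.

**The distributions.** Choose $i\in[N]$ and $\sigma$ uniformly. Labels take values in $\{\pm1\}$. Each client is either *null* or *planted*. In the actual instance all clients are planted.

*Model (a).* The input is uniform on $\mathcal C^N$. A null client has independent uniform labels. A planted client has $\mathbb E[y\mid x]=g_\sigma(x_i)$.

*Model (b).* Client $k$ has sign vectors $\sigma^{(k,1)},\dots,\sigma^{(k,N)}$, drawn independently and uniformly before the first round. For a planted client, $\sigma^{(k,i)}$ is replaced by $\sigma$. A sample is generated from a uniform $c\in\mathcal C$ by setting $x_l=c\,\sigma^{(k,l)}_{|c|}$ for all $l$, with $\mathbb E[y\mid c]=\alpha\,\mathrm{sign}(c)$.

In both models, every planted client has regression function $f^*(x)=g_\sigma(x_i)$. For every $\tau\le T$, therefore,
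$$\mathcal R_{\mathrm{srv},T}=\sum_{k,t}\mathbb E(\hat y_{k,t}-f^*(x_{k,t}))^2\ge\frac\varepsilon4\sum_{k}\sum_{t\le\tau}\Pr\big(\hat y_{k,t}f^*(x_{k,t})\le0\big). \tag{13}$$
It suffices to bound the average of (13) over the random instance. By fixing its random seeds, we may assume that the protocol is deterministic.

Given $i$, the data of a planted client can be generated from its pairs $(x_i,y)$ and randomness independent of $\sigma$. This is immediate in model (a). In model (b), it holds because $x_l=x_i\,(\sigma^{(k,l)}\sigma)_{|x_i|}$, and the coordinatewise products $\sigma^{(k,l)}\sigma$, $l\ne i$, are independent of $\sigma$.

**Lemma 7.** *Let $n\varepsilon^{1+\gamma}\le1/3$. Suppose $\hat y$ is computed from $n$ independent pairs $(c,y)$ with $c$ uniform and $\mathbb E[y\mid c]=g_\sigma(c)$, a new uniform point $c'$, and independent randomness. Then $\Pr(\hat y\,g_\sigma(c')\le0)\ge1/4$.*

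*Proof.* Condition on $c'$ and on all signs except $\sigma_{|c'|}$. The two remaining laws of the sample have Kullback–Leibler divergence
$$\frac nm\,\alpha\ln\frac{1+\alpha}{1-\alpha}\le\frac{3n\alpha^2}m\le\frac32n\varepsilon^{1+\gamma}\le\frac12.$$
By Pinsker's inequality their total variation distance is at most $1/2$. Every test therefore errs with probability at least $1/4$. ∎

Apply the lemma to model (a). Taking $\varepsilon=1$ and $n=0$ shows that the first round costs at least $K/16$. Taking $\varepsilon=(3KT)^{-1/(1+\gamma)}$ and $n\le KT$ gives regret at least $(KT)^{\gamma/(1+\gamma)}/48$. These are the first two terms of part (a).

If $\nu<2500$, the bound $K/16$ implies the remaining claims. Otherwise, put
$$\tau=\lfloor\min\{\nu/2500,T\}\rfloor\ge\min\{\nu,T\}/5000.$$

Let $\Pi$ be the transcript of the first $\tau$ rounds. For fixed $(i,\sigma)$, let $\mathbb P_{\mathcal S}$ be its law when exactly the clients in $\mathcal S$ are planted. Let $\mathsf h^2(\mathbb P,\mathbb P')=1-\sum\sqrt{\mathbb P\mathbb P'}$ be the squared Hellinger distance. It is jointly convex, and it satisfies $\mathsf h^2\le\min\{1,\mathrm{KL}/2\}$ and $\mathrm{TV}\le\sqrt2\,\mathsf h$.

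The next lemma is due to Jayram [14]; see also [5]. A proof is included for completeness.

**Lemma 8.** $\ \mathsf h^2(\mathbb P_{[K]},\mathbb P_\emptyset)\le4\sum_k\mathsf h^2(\mathbb P_{\{k\}},\mathbb P_\emptyset)$.

*Proof.* The data sets that produce a given transcript form a product over clients, and clients are independent given $(i,\sigma)$. Hence $\mathbb P_{\mathcal S}\mathbb P_{\mathcal S'}=\mathbb P_\emptyset\mathbb P_{\mathcal S\cup\mathcal S'}$ pointwise, for disjoint $\mathcal S$ and $\mathcal S'$. The vectors $\psi_{\mathcal S}=\sqrt{\mathbb P_{\mathcal S}}-\sqrt{\mathbb P_\emptyset}$ therefore satisfy $\|\psi_{\mathcal S\cup\mathcal S'}\|=\|\psi_{\mathcal S}-\psi_{\mathcal S'}\|$. For $J$ disjoint sets, this gives
$$\sum_{j<j'}\|\psi_{\mathcal S_j\cup\mathcal S_{j'}}\|^2\le J\sum_j\|\psi_{\mathcal S_j}\|^2.$$
If $J$ is even, a uniform perfect matching contains each pair with probability $1/(J-1)$. Some matching thus merges the sets in pairs while multiplying $\sum_j\|\psi_{\mathcal S_j}\|^2$ by at most $J/(J-1)$.

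Start from the singletons, pad with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

**The information in the transcript.** Write the data of client $k$ in the first $\tau$ rounds as $(U_k,V_{k,1},\dots,V_{k,N})$. Here $V_{k,l}$ lists the $l$-th coordinates of the inputs. The variable $U_k$ lists the labels, and in model (b) also the latent points $c$.

For a null client, the $V_{k,l}$ are independent given $U_k$, with a common conditional law $\pi_0$. Planting leaves the law of $U_k$ unchanged and only replaces the conditional law of $V_{k,i}$ by some $\pi_\sigma$. Let $\bar L$ be the density of $\mathbb E_\sigma\pi_\sigma$ with respect to $\pi_0$. Put
$$\delta=\mathbb E_0\big[\bar L\,\mathbf 1\{\bar L>e\}\big],$$
where the subscript $0$ means that all clients are null.

Let $\Psi(U_k,V_{k,i})$ be the squared Hellinger distance between the null law of $\Pi$ given $(U_k,V_{k,i})$ and its null law given $U_k$. Averaging the first law over the planted distribution of $(U_k,V_{k,i})$ gives $\mathbb P_{\{k\}}$. Averaging the second gives $\mathbb P_\emptyset$. By joint convexity,
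$$\mathbb E_\sigma\mathsf h^2(\mathbb P_{\{k\}},\mathbb P_\emptyset)\le\mathbb E_0[\bar L\,\Psi]\le\frac e2I_0(V_{k,i};\Pi\mid U_k)+\delta.$$
Conditional independence within clients and independence between clients give
$$\sum_{k,i}I_0(V_{k,i};\Pi\mid U_k)\le\sum_kI_0(U_k,V_{k,1},\dots,V_{k,N};\Pi)\le KB\tau\ln2.$$
Suppose that
$$K\delta\le2e^{-9},\qquad\tau\varepsilon^{1+\gamma}\le1/3. \tag{14}$$
Then
$$\mathbb E_{i,\sigma}\sum_k\mathsf h^2(\mathbb P_{\{k\}},\mathbb P_\emptyset)\le\frac\tau\nu+2e^{-9}\le\frac1{1152}.$$
Lemma 8, the triangle inequality and Jensen's inequality give, for every $k$,
$$\mathbb E_{i,\sigma}\mathrm{TV}(\mathbb P_{[K]},\mathbb P_{\{k\}})\le3\sqrt{2/1152}=1/8. \tag{15}$$

By the product structure used in Lemma 8, the law of client $k$'s data given $\Pi$ is the same in these two experiments. So (15) also bounds the distance between the joint laws of $\Pi$ and client $k$'s data.

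When only client $k$ is planted, the data of the other clients are independent of $\sigma$. Lemma 7 then gives a sign error probability of at least $1/4$ in each round $t\le\tau$. By (15), this probability is at least $1/8$ when all clients are planted. Thus (13) and (14) imply
$$\mathcal R_{\mathrm{srv},T}\ge K\tau\varepsilon/32. \tag{16}$$

**Part (b).** Here $\mathbb E_\sigma\pi_\sigma=\pi_0$, so $\bar L=1$ and $\delta=0$. Taking $\varepsilon=(3\tau)^{-1/(1+\gamma)}$ in (16) proves the claim.

**Part (a).** Put $J=\lceil\ln K\rceil+10$ and $\varepsilon=J^{-2}\tau^{-2/(2+\gamma)}$. Then $\tau\varepsilon^{1+\gamma}\le J^{-2}\le1/3$ and $J\alpha\le1/2$. In this model,
$$\bar L=\mathbb E_\sigma\prod_{t\le\tau}\big(1+y_tg_\sigma(x_{t,i})\big).$$
With independent copies $\sigma^1,\dots,\sigma^J$ of $\sigma$,
$$\mathbb E_0\bar L^J=\mathbb E\Big(1+\frac1m\sum_{j=1}^mZ_j\Big)^\tau,\qquad Z_j=\sum_{\substack{\emptyset\ne\mathcal A\subseteq[J]\\|\mathcal A|\text{ even}}}\alpha^{|\mathcal A|}\prod_{u\in\mathcal A}\sigma^u_j.$$
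The expression in parentheses is nonnegative, being an average of products of densities. The $Z_j$ are independent and centered, with $|Z_j|\le\cosh(J\alpha)-1\le J^2\alpha^2$. From $1+z\le e^z$ and Hoeffding's lemma,
$$\mathbb E_0\bar L^J\le\exp\Big(\frac{\tau^2J^4\alpha^4}{2m}\Big)\le\exp\Big(\frac{\tau^2J^4\varepsilon^{2+\gamma}}{16}\Big)\le2.$$
Hence $\delta\le2e^{1-J}\le2e^{-9}/K$, and (14) holds. By (16), the regret is at least $K\tau^{\gamma/(2+\gamma)}/(32J^2)$.

Choosing the dictionary that gives the largest of the three bounds in part (a) completes the proof of Theorem 3. ∎

**Data-independent selection.** Suppose that each message depends only on the transcript, the client's labels, and its features under $M$ kernels. Suppose also that these kernels are chosen independently of the data, and that $N\ge2KMT$. Use model (a) with $\varepsilon=(3T)^{-1/(1+\gamma)}$.

With probability at least $1/2$, kernel $i$ is never chosen. On that event, the other clients' data enter the transcript only through labels and coordinates that are independent of $\sigma$. Lemma 7 and (13) then give
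$$\mathcal R_{\mathrm{srv},T}\ge KT^{\frac\gamma{1+\gamma}}/96,$$
however long the messages are. This proves the first statement of c3.
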